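# Linear Bandits with Partially Observable Features: A Counterexample and a Short Proof of a Corrected Regret Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit linear bandits in which some of the features that determine the reward are hidden. The main theorem of Kim et al. (2025) states that their algorithm `RoLF` has regret $\tilde O(K^3+\sqrt{(d+d_h)T})$. Here $K$ counts arms, $d$ counts observed features, and $d_h$ counts nonzero latent coefficients. **This theorem is false as stated, so it has no proof at full strength.** A short change-of-measure argument shows that no algorithm satisfies it, even with $d=1$ and $d_h\le1$. We then prove the same inequality, with the same constants, for a simpler algorithm under one extra hypothesis: every nonzero latent coefficient has magnitude at least $\sigma/(15K)$, where $\sigma$ is the noise level. The proof uses a scalar tail bound and a short design lemma. The hypothesis is sharp up to a logarithm, since at magnitude $\sigma/(K\log K)$ the inequality again fails for every algorithm.

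## 1. Introduction

In a linear bandit with partially observable features, the mean reward of an arm is linear in a feature vector of which the learner sees only a part. Trusting the visible part can cause linear regret, while discarding it costs order $\sqrt{KT}$. Kim et al. (2025) proposed a way between these extremes. They complete the observed features to a basis of $\mathbb R^K$ and estimate the coefficients with a doubly robust (DR) Lasso. Their main result, Theorem 3 ("Regret bound for Lasso `RoLF`"), asserts that after a burn-in of order $K^3\log(KT)$ the regret depends on the number of nonzero coefficients rather than on $K$.

The obstacle to such a bound is that a latent coefficient can be too small to detect cheaply and still change the best arm. Once such coefficients are excluded, two steps suffice: (i) threshold the empirical coefficients to find the nonzero ones, and (ii) eliminate arms using only those coordinates. No Lasso analysis, imputation, resampling or matrix concentration is needed.

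This paper establishes the following.

- No algorithm satisfies the claimed bound (Theorem 1 and Corollary 1), even if it may choose the basis (Theorem 5).
- `RoLF` itself can incur linear regret on a noiseless instance (Theorem 2). Section 4.1 also locates the invalid step in its analysis.
- A threshold-and-eliminate algorithm satisfies the claimed inequality under a minimum-signal condition that is sharp up to a logarithm (Theorem 4 and Corollary 2).

## 2. Related Works

Our arguments draw on two lines of work: (i) lower bounds for sparse bandits and model selection, and (ii) support recovery followed by elimination.

First, averaging over alternatives and applying Pinsker's inequality is the method of Auer et al. (2002). Hao et al. (2020) point out that sparsity does not improve the minimax rate when the actions are the standard basis vectors. That observation already conflicts with the claimed bound. We also borrow their device of arms that are informative but costly. Lattimore (2015) and Zhu & Nowak (2022) show that low regret on a favored class of instances forces high regret elsewhere, and Theorem 5 follows their reasoning. What we add is a high-probability refutation that accounts for the $K^3$ burn-in and identifies the signal size at which the bound fails. We know of no earlier correction of the theorem.

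Second, our algorithm is a specialization of the restricted phase elimination of Hao et al. (2020), the closest earlier work, which builds on Carpentier & Munos (2012). They select a support by Lasso under a minimum-signal condition and then run phased elimination. Here orthogonality lets us replace the Lasso by thresholding. This removes the sparsity factor from their exploration cost and the eigenvalue ratio from their leading term. The elimination analysis follows Lattimore & Szepesvári (2020, Chapter 22), and the design lemma is due to Kiefer & Wolfowitz (1960). Both are proved in full below.

## 3. Preliminaries

### 3.1. Notation

We write $[n]=\{1,\dots,n\}$, $e_a$ for the $a$-th standard basis vector, and $v(a)$ for the $a$-th entry of $v$. For $K\ge2$ and $\delta\in(0,1)$, set
$$L_t:=\log\frac{2Kt^2}{\delta}>1\qquad(t\ge1).$$

### 3.2. Problem Formulation

We use the model of Kim et al. (2025). Arm $a\in[K]$ has fixed observed features $x_a\in\mathbb R^d$ and fixed hidden features $u_a\in\mathbb R^{d_u}$. Its mean reward is
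$$m(a)=x_a^\top\theta^{(o)}+u_a^\top\theta^{(u)}\in[-1,1].$$
In round $t$ the learner plays $a_t$ and observes $y_t=m(a_t)+\epsilon_t$.

**Assumption 1 (Sub-Gaussian noise).** For a known $\sigma>0$ and all $\lambda\in\mathbb R$, the conditional expectation of $e^{\lambda\epsilon_t}$ given the past and $a_t$ is at most $e^{\lambda^2\sigma^2/2}$.

The gaps and the regret are
$$\Delta_a(m):=\max_{a'}m(a')-m(a),\qquad \mathrm{Reg}(T):=\sum_{t=1}^T\Delta_{a_t}(m).$$
Every $m\in[-1,1]^K$ occurs in this model with $d_u=1$: take $u_a=m(a)$, $\theta^{(o)}=0$ and $\theta^{(u)}=1$. We therefore describe instances by their mean vectors.

The matrix $X=(x_1,\dots,x_K)$ has rank $d$. Fix an orthonormal basis $b_1,\dots,b_{K-d}$ of the orthogonal complement of its row space. The *augmented features* are
$$\tilde x_a:=(x_a^\top,b_1(a),\dots,b_{K-d}(a))^\top .$$
They form a basis of $\mathbb R^K$, and $\sum_a\tilde x_a\tilde x_a^\top=\mathrm{diag}(XX^\top,I_{K-d})$. Let $\tilde\sigma_{\max}^2$ be the largest diagonal entry of this matrix and $\tilde\sigma_{\min}^2$ its least eigenvalue. Put $\kappa:=\tilde\sigma_{\max}/\tilde\sigma_{\min}\ge1$.

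The *latent coefficients* are the numbers $b_i^\top m$. Define
$$S_\star:=\{i:b_i^\top m\ne0\},\qquad d_h:=|S_\star|.$$

**Definition 1 (Separation).** An instance is *$\beta$-separated* if $|b_i^\top m|\ge\beta$ for every $i\in S_\star$.

Separation allows arbitrarily small reward gaps, and it holds vacuously when $d_h=0$.

**Claim (Kim et al., 2025, Theorem 3).** *For any $\delta\in(0,1)$ and $p\in(1/2,1)$, with probability at least $1-6\delta$, `RoLF` satisfies $\mathrm{Reg}(T)\le\mathcal B(T)$, where*
$$
\mathcal B(T):=\frac{1024K^3L_T}{(1-p)^2}+\frac{4\sqrt T}{K-1}+2\sqrt{2T\log\frac2\delta}+4\delta+\frac{32\sigma\kappa}{p}\sqrt{2(d+d_h)TL_T}. \tag{1}
$$

The following lower bound applies to all policies, including randomized ones that know $T$ and $\beta$.

**Theorem 1 (Regret lower bound with one latent coefficient).** *Let $K=3k+1$ with $k\ge1$, let $\beta\in(0,1/2]$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. There are observed features and a basis, with $d=\kappa=1$, for which the following holds. For every policy and every $T$, some $\beta$-separated instance with $d_h\le1$ has*
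$$\mathbb P\left(\mathrm{Reg}(T)>\min\left\{\frac{\sigma^2k}{16\beta^2},\ \frac{\beta^2T}{3}\right\}\right)\ge\frac38 .$$

*Sketch of proof.* One arm has mean $\beta^2$ and the others form $k$ triples. A latent coefficient of order $\beta$ may hide an arm of mean $2\beta^2$ in one triple. Testing a triple costs regret of order $\sigma^2/\beta^2$, whichever of its arms are used. Missing the hidden arm costs $\beta^2$ per round. Appendix A.1 gives the full proof.

**Corollary 1 (The Claim is false).** *Fix $\sigma>0$, $p\in(1/2,1)$ and $\delta\in(0,1/16)$. For all large $K\equiv1\pmod 3$ and $T=K^6$, no policy satisfies $\mathbb P(\mathrm{Reg}(T)\le\mathcal B(T))\ge1-6\delta$ on all instances. This remains true if only $\sigma/(K\log K)$-separated instances are allowed.*

*Proof.* On the instances of Theorem 1, $\mathcal B(K^6)=O(K^3\log K)$. With $\beta=\sigma/(K\log K)$, the minimum in Theorem 1 equals
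$$\min\left\{\frac{kK^2\log^2K}{16},\ \frac{\sigma^2K^4}{3\log^2K}\right\}=\Omega(K^3\log^2K).$$
For large $K$, the regret therefore exceeds $\mathcal B(T)$ with probability at least $3/8>6\delta$. ∎

Larger constants or a longer polynomial burn-in would not help. For $T\ge16K$, the choice $\beta=(K/T)^{1/4}$ in Theorem 1 gives regret $\Omega(\sqrt{KT})$. Taking $T=K^{2c}$ then rules out the bound $\big(K^c+\sqrt{(d+d_h)T}\big)\,\mathrm{polylog}(KT)$ for every fixed integer $c\ge1$.

## 4. Estimation for Partially Observable Features

### 4.1. Failure of the Doubly Robust Lasso Estimator

We recall `RoLF` from its pseudocode (Kim et al., 2025, Algorithm 1). Let $C_e=(8K)^3\kappa^2(1-p)^{-2}$. Round $t$ is *forced* if at most $C_eL_t$ earlier rounds were forced. The candidate arm is uniform in a forced round and otherwise maximizes $\tilde x_a^\top\hat\mu_{t-1}$, where $\hat\mu_0=0$.

The action $a_t$ equals the candidate with probability $1-t^{-1/2}$ and is otherwise uniform on the other arms. A pseudo-action $\tilde a_t$ is then drawn with probabilities $\phi_{a,t}$, where $\phi_{a_t,t}=p$. The pair is redrawn until the two *match* or a cap is reached. The match probability is $p$ for every value of $a_t$, so redrawing does not change the law of $a_t$.

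The estimators are updated in matched rounds:
$$
\check\mu_t=\arg\min_\mu\ \sum_{\tau\le t}(y_\tau-\tilde x_{a_\tau}^\top\mu)^2+2\sigma\tilde\sigma_{\max}\sqrt{2ptL_t}\,\|\mu\|_1, \tag{2}
$$
$$
\hat\mu_t=\arg\min_\mu\sum_{\substack{\tau\le t\\ \text{matched}}}\sum_{a}(\tilde y_{a,\tau}-\tilde x_a^\top\mu)^2+\frac{4\sigma\tilde\sigma_{\max}}p\sqrt{2tL_t}\,\|\mu\|_1. \tag{3}
$$
The pseudo-rewards in (3) are
$$\tilde y_{a,\tau}=\tilde x_a^\top\check\mu_\tau+p^{-1}\mathbb I(a=a_\tau)(y_\tau-\tilde x_a^\top\check\mu_\tau).$$

The published analysis compares the matrices
$$V_t=t\sum_a\tilde x_a\tilde x_a^\top,\qquad A_t=\sum_{\tau\le t}\sum_a\frac{\mathbb I(\tilde a_\tau=a)}{\phi_{a,\tau}}\,\tilde x_a\tilde x_a^\top .$$
Its appendix corollary on the Gram matrix asserts that $V_t^{-1/2}A_tV_t^{-1/2}$ concentrates at $I_K$, which has trace $K$. The same analysis works on the event that all rounds are matched. On that event $A_t=p^{-1}\sum_{\tau\le t}\tilde x_{a_\tau}\tilde x_{a_\tau}^\top$. Since the $\tilde x_a$ form a basis, $\tilde x_a^\top V_t^{-1}\tilde x_a=1/t$, and hence
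$$\mathrm{Tr}\big(V_t^{-1/2}A_tV_t^{-1/2}\big)=1/p<2 .$$
So the asserted concentration fails. After resampling, $\tilde a_\tau$ no longer has law $\phi_{\cdot,\tau}$, and the inverse probability weights no longer have mean one.

The algorithm is affected as well as its proof. Tie-breaking is unspecified in `RoLF`, and the next result, unlike Theorem 1, fixes a rule.

**Theorem 2 (Linear regret of `RoLF`).** *Let $K\ge2$ and $\kappa\ge1$. Take $X=\kappa e_1^\top$, $b_i=e_{i+1}$, zero noise, and $m=\beta e_K$ with*
$$0<\beta\le\min\left\{1,\ \frac{\sigma(1-p)}{35\sqrt K}\right\}.$$
*Run `RoLF` with parameters $\sigma,p,\delta$, breaking ties toward the smallest index. With probability at least $1-\delta$,*
$$\mathrm{Reg}(T)\ge\beta T-\sigma\kappa\sqrt{TL_T}\qquad\text{for all }T .$$

The proof is in Appendix A.2.

### 4.2. Thresholded Projection Estimator

Because the $b_i$ are orthonormal, each latent coefficient can be estimated separately. Pull every arm $n$ times, let $\bar y\in\mathbb R^K$ be the vector of sample means, and threshold:
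$$
n:=\left\lceil\frac{8\sigma^2L_1}{\beta^2}\right\rceil,\qquad S:=\{i:|b_i^\top\bar y|\ge\beta/2\}. \tag{4}
$$

**Theorem 3 (Exact support recovery).** *On a $\beta$-separated instance, $S=S_\star$ with probability at least $1-\delta$.*

*Proof.* The error $b_i^\top(\bar y-m)$ is a weighted sum of noise terms whose squared weights sum to $1/n$. By the tail bound of Lemma 2 and a union bound, all these errors have magnitude below $\sigma\sqrt{2L_1/n}\le\beta/2$, except with probability at most $2Ke^{-L_1}=\delta$. The threshold then rejects every zero coefficient and accepts every coefficient of magnitude at least $\beta$. ∎

## 5. Proposed Algorithm and Regret Analysis

### 5.1. Threshold then Eliminate (`TtE`) Algorithm

> **Algorithm 1 (`TtE`).** Input: $X$, the basis, $\sigma$, $\delta$, and optionally $\beta>0$.
>
> 1. If $\beta$ is given, compute $S$ by (4). Otherwise set $S=[K-d]$.
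> 2. Put $r=d+|S|$, $f_a=(x_a,(b_i(a))_{i\in S})\in\mathbb R^r$ and $\mathcal A_0=[K]$.
> 3. For each phase $\ell=0,1,2,\dots$:
>    - Let $\pi_\ell$ be the design of Lemma 3 for $\{f_a:a\in\mathcal A_\ell\}$.
>    - Pull each $a\in\mathcal A_\ell$ exactly $\lceil2^\ell\pi_\ell(a)\rceil$ times.
>    - From this phase alone, compute least-squares predictions $\hat m_\ell(a)$ with the features $f_a$.
>    - With $w_\ell=\sigma\sqrt{2rL_{2^{\ell+1}}/2^\ell}$, set
>    $$\mathcal A_{\ell+1}=\Big\{a\in\mathcal A_\ell:\hat m_\ell(a)\ge\max_{a'\in\mathcal A_\ell}\hat m_\ell(a')-2w_\ell\Big\}.$$

Like `RoLF`, the algorithm is not given $T$, $d_u$ or $d_h$.

### 5.2. Regret Analysis

**Theorem 4 (Regret bound for `TtE`).** *Under Assumption 1, each of the following bounds holds for all $T$ simultaneously with probability at least $1-2\delta$.*

*(a) With input $\beta$, on any $\beta$-separated instance,*
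$$\mathrm{Reg}(T)\le\frac{16\sigma^2KL_1}{\beta^2}+4KL_T+20\sigma\sqrt{2(d+d_h)TL_T}.$$

*(b) Without input $\beta$, on any instance,*
$$\mathrm{Reg}(T)\le2KL_T+20\sigma\sqrt{2KTL_T}.$$

The proof is in Appendix A.3. Neither bound involves $\kappa$. By Theorem 1, the term $\sigma^2K/\beta^2$ in (a) and the rate $\sqrt{KT}$ in (b) are optimal up to logarithmic factors in the worst case.

**Corollary 2 (Corrected form of the Claim).** *For any $\delta\in(0,1)$ and $p\in(1/2,1)$, with probability at least $1-2\delta$, `TtE` satisfies $\mathrm{Reg}(T)\le\mathcal B(T)$ for all $T$ in either of these cases:*

*(a) it is run with $\beta=\sigma/(15K)$ on a $\beta$-separated instance;*

*(b) it is run without $\beta$ on an instance with $\kappa^2(d+d_h)\ge K/2$.*

*Proof.* Since $p>1/2$, the first term of (1) exceeds $4096K^3L_T$.

In case (a), the first two terms of Theorem 4(a) sum to at most $3604K^3L_T$. The third is at most the last term of (1), because $\kappa/p\ge1$.

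In case (b), use $2KL_T\le4096K^3L_T$ and $20\sqrt K\le32\kappa\sqrt{d+d_h}$. ∎

Adding these hypotheses alone would not repair the Claim for `RoLF`. For large $K$, the instance of Theorem 2 with $\kappa=\sqrt K$ and $\beta=\sigma/(15K)$ satisfies both.

**Table 1.** Status of the bound (1).

| Class of instances | Attainable? | Result |
|---|---|---|
| All | No, by any policy | Corollary 1 |
| $\sigma/(K\log K)$-separated | No, by any policy | Corollary 1 |
| $\sigma/(15K)$-separated | Yes | Corollary 2(a) |
| $\kappa^2(d+d_h)\ge K/2$ | Yes | Corollary 2(b) |

## 6. Conclusion

We have shown that a small number of latent coefficients does not by itself permit regret below order $\sqrt{KT}$, so the main theorem of Kim et al. (2025) cannot hold. Our positive result is weaker than their statement in two respects: it adds a hypothesis and it changes the algorithm. With these changes, their inequality has a short elementary proof, and its $K^3$ term is the cost of detecting coefficients of order $\sigma/K$. The logarithmic gap between the two separation levels in Table 1 remains open.

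## A. Missing Proofs

### A.1. Proof of Theorem 1

Group arms $2,\dots,K$ into $k$ triples. Let $m(1)=\beta^2$, and let $m$ equal $(0,-\tfrac12,-\tfrac12)$ on every triple. For $j\in[k]$, let $v_j$ equal $(2\beta^2,\beta,-\beta)$ on triple $j$ and zero elsewhere. Since $\beta\le1/2$, the vectors $m$ and $m+v_j$ lie in $[-1,1]^K$.

The vectors $m,v_1,\dots,v_k$ are pairwise orthogonal. Take $X=m^\top/\|m\|_2$ and $b_j=v_j/\|v_j\|_2$ for $j\le k$, and complete the orthonormal basis arbitrarily. Then $d=\kappa=1$. The instance $m$ has $d_h=0$. The instance $m+v_j$ has exactly one nonzero latent coefficient, equal to $\|v_j\|_2\ge\beta$.

Let $R$ be the minimum in the theorem and put $\gamma=\beta^2$. We check the two conditions of Lemma 1.

(i) Under $m$, every arm other than arm 1 has gap at least $\beta^2$. Under $m+v_j$, arm 1 has gap $\beta^2$.

(ii) The three types of arm give the following values.

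| Arm $a$ | $\sum_jv_j(a)^2$ | $\Delta_a(m)$ |
|---|---|---|
| Arm 1 | $0$ | $0$ |
| First in its triple | $4\beta^4$ | $\beta^2$ |
| Second or third in its triple | $\beta^2$ | $\frac12+\beta^2$ |

In each case,
$$\sum_jv_j(a)^2\le4\beta^2\Delta_a(m)\le\frac{\sigma^2k}{4R}\Delta_a(m).$$

Since $\gamma T-R\ge2R>R$, Lemma 1 gives an index $j$ with
$$\mathbb P_m(\mathrm{Reg}(T)>R)+\mathbb P_{m+v_j}(\mathrm{Reg}(T)>R)\ge\frac34 .$$
One of the two terms is at least $3/8$. ∎

### A.2. Proof of Theorem 2

Consider a reference process that uses the same randomness as `RoLF` but takes arm 1 as its candidate in every unforced round. The forced rounds are deterministic, so its actions are independent. Let $N_t$ count its pulls of arm $K$ up to round $t$.

The number of forced rounds up to $t$ is at most $\min\{t,C_eL_t+1\}\le\sqrt{2C_etL_t}$. Arm $K$ is played with probability $1/K$ in a forced round, and with probability at most $\tau^{-1/2}$ in an unforced round $\tau$. Thus
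$$\mathbb EN_t\le\frac{32\kappa\sqrt{KtL_t}}{1-p}+2\sqrt t .$$
Hoeffding's inequality gives $\mathbb P(N_t>\mathbb EN_t+\sqrt{tL_t})\le e^{-2L_t}\le\delta/(4t^2)$. So with probability at least $1-\delta$,
$$
\beta N_t\le\frac{35\beta\kappa\sqrt{KtL_t}}{1-p}\le\sigma\kappa\sqrt{tL_t}\qquad\text{for all }t. \tag{5}
$$

On this event, we show by induction that `RoLF` follows the reference process and that all its estimates are zero. Suppose this holds before round $t$. The greedy arm is then arm 1, so the two processes agree in round $t$. If the round is unmatched, the estimates do not change.

Suppose the round is matched. Here $\tilde\sigma_{\max}=\kappa$ and each $\tilde x_a$ is a multiple of $e_a$. Hence (2) and (3) split into scalar problems
$$\min_z\ qz^2-2sz+\lambda|z|,\qquad q\ge0,$$
whose unique solution is $0$ whenever $|s|<\lambda/2$.

In (2), the last coordinate has $s=\beta N_t$ and the others have $s=0$. Since $\lambda/2=\sigma\kappa\sqrt{2ptL_t}$ and $2p>1$, (5) gives $\check\mu_t=0$.

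All imputed rewards therefore vanish. In (3), the last coordinate has $0\le s\le\beta N_t/p$ and the others have $s=0$. Since $\lambda/2=2\sigma\kappa\sqrt{2tL_t}/p$, (5) gives $\hat\mu_t=0$. This completes the induction.

Finally, $\mathrm{Reg}(T)=\beta(T-N_T)$, and (5) gives the result. ∎

### A.3. Proof of Theorem 4

Condition on the history before phase 0 and suppose $S\supseteq S_\star$. Then $m$ lies in the span of the rows of $X$ and $\{b_i:i\in S\}$. So $m(a)=f_a^\top\vartheta$ for some $\vartheta\in\mathbb R^r$ and all $a$.

**Estimation.** Let $G$ be the Gram matrix of the pulls in phase $\ell$, and take inverses on the span of the active features. For $a\in\mathcal A_\ell$,
$$\hat m_\ell(a)-m(a)=\sum_{t\text{ in phase }\ell}(f_a^\top G^{-1}f_{a_t})\,\epsilon_t .$$
The squared weights sum to $f_a^\top G^{-1}f_a$. This is at most $r/2^\ell$ by Lemma 3, because $G\succeq2^\ell M(\pi_\ell)$. By Lemma 2, we have $|\hat m_\ell(a)-m(a)|\le w_\ell$ for all $\ell$ and all $a\in\mathcal A_\ell$, except with probability at most
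$$\sum_{\ell\ge0}2K\exp(-L_{2^{\ell+1}})=\delta/3 .$$

**Elimination.** On this event an optimal arm is never removed, and every arm in $\mathcal A_{\ell+1}$ has gap at most $4w_\ell$.

Phase 0 has at most $K$ rounds and costs at most $2K$. Each phase $\ell$ has between $2^\ell$ and $2^\ell+K$ rounds. For $\ell\ge1$ it therefore costs at most
$$2K+2^\ell\cdot4w_{\ell-1}=2K+8\sigma\sqrt{r\,2^\ell L_{2^\ell}} .$$
At least $2^\ell-1$ rounds precede phase $\ell$, so any phase begun by round $T$ has $2^\ell\le T$. We have $1+\log_2T\le L_T$ and $\sum_{2^\ell\le T}2^{\ell/2}\le(2+\sqrt2)\sqrt T$. The phases thus cost at most
$$
2KL_T+8(2+\sqrt2)\sigma\sqrt{rTL_T}\le2KL_T+20\sigma\sqrt{2rTL_T}. \tag{6}
$$

Part (b) is (6) with $r=K$. For part (a), Theorem 3 gives $S=S_\star$, and so $r=d+d_h$, with probability at least $1-\delta$. The initial pulls cost at most $2Kn\le16\sigma^2KL_1/\beta^2+2K$. Adding this to (6) finishes the proof. ∎

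## B. Lower Bound for Every Choice of Basis

Theorem 1 uses one particular basis. This suffices to refute the Claim, which is made for every basis. The next result shows that a better basis cannot restore it.

**Theorem 5 (Basis-free lower bound).** *Fix $\sigma>0$, $p\in(1/2,1)$ and $\delta\in(0,1/16)$, and let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Let $K$ be sufficiently large, $T=K^6$ and $2\le d\le K/\log^3K$. For every $X$ with $XX^\top=I_d$, every choice of basis and every policy, some instance has*
$$\mathbb P(\mathrm{Reg}(T)>\mathcal B(T))\ge3/8 .$$

*Proof.* Here $\kappa=1$. Let $R$ and $R'$ be the values of (1) at $d_h=0$ and $d_h=K-d$. Then
$$K^3\le R=O(K^{7/2}/\log K),\qquad R'=O(K^{7/2}\sqrt{\log K}).$$
Put $\gamma=\sigma^2K/(72R)$, so that $\gamma T=\Omega(K^{7/2}\log K)$. For large $K$, we have $\gamma\le1/5$ and $\gamma T-R>R'$.

Since $d\ge2$, the row space of $X$ contains a nonzero vector $m$ with $m(1)=0$. Scale it so that $\max m-\min m=2\gamma$, which gives $\|m\|_\infty\le2\gamma$. After replacing $m$ by $-m$ if necessary, the set $J=\{j:\Delta_j(m)\ge\gamma\}$ has at least $K/2$ elements. For $j\in J$, put $v_j=3\gamma e_j$. All entries of $m$ and $m+v_j$ lie in $[-1,1]$.

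Under $m$, arm $j$ has gap at least $\gamma$. Under $m+v_j$, every other arm has gap at least $\gamma$. Moreover,
$$\sum_{j\in J}v_j(a)^2\le9\gamma\,\Delta_a(m)\le\frac{\sigma^2|J|}{4R}\Delta_a(m).$$
By Lemma 1, either $\mathbb P_m(\mathrm{Reg}(T)>R)\ge3/8$, or $\mathbb P_{m+v_j}(\mathrm{Reg}(T)>R')\ge3/8$ for some $j$. In every basis, $\mathcal B(T)=R$ on $m$ and $\mathcal B(T)\le R'$ on $m+v_j$. ∎

## C. Technical Lemmas

### C.1. A Change of Measure

**Lemma 1.** *Let the noise be i.i.d. $\mathcal N(0,\sigma^2)$. Let $R,\gamma>0$ and $m,v_1,\dots,v_k\in\mathbb R^K$. Suppose that for every arm $a$,*

*(i) $\Delta_a(m)+\Delta_a(m+v_j)\ge\gamma$ for all $j$, and*

*(ii) $\sum_jv_j(a)^2\le\dfrac{\sigma^2k}{4R}\Delta_a(m)$.*

*Then for every policy and every $T$ there is an index $j$ with*
$$\mathbb P_m(\mathrm{Reg}(T)>R)+\mathbb P_{m+v_j}(\mathrm{Reg}(T)\ge\gamma T-R)\ge\frac34 .$$

*Proof.* Run the policy for up to $T$ rounds, halting just before any pull that would make $\sum_t\Delta_{a_t}(m)$ exceed $R$. This rule depends only on the actions and the fixed vector $m$, so it can be applied in every environment.

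Let $Q_0$ and $Q_j$ be the laws of the halted transcript, including the policy's internal randomness, under $m$ and $m+v_j$. Let $N_a$ count the pulls of arm $a$ in that transcript. Each such pull contributes $v_j(a)^2/(2\sigma^2)$ in the chain rule for relative entropy. By (ii) and the halting rule,
$$\sum_j\mathrm{KL}(Q_0\|Q_j)=\sum_a\mathbb E_{Q_0}[N_a]\sum_j\frac{v_j(a)^2}{2\sigma^2}\le\frac{k}{8R}\,\mathbb E_{Q_0}\Big[\sum_aN_a\Delta_a(m)\Big]\le\frac k8 .$$
Choose $j$ with $\mathrm{KL}(Q_0\|Q_j)\le1/8$, and let $H$ be the event that all $T$ rounds are played. Pinsker's inequality gives
$$Q_j(H)\ge Q_0(H)-\sqrt{\mathrm{KL}(Q_0\|Q_j)/2}\ge Q_0(H)-\tfrac14 .$$
Now $Q_0(H)=\mathbb P_m(\mathrm{Reg}(T)\le R)$. On $H$, condition (i) makes the regret under $m+v_j$ at least $\gamma T-R$. The lemma follows. ∎

### C.2. A Scalar Tail Bound

**Lemma 2.** *Suppose a finite block of rounds, weights $c_t$ and a number $\nu>0$ with $\sum_tc_t^2\le\nu$ are determined by the history before the block. Conditionally on that history, for every $L>0$,*
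$$\mathbb P\Big(\Big|\sum_tc_t\epsilon_t\Big|\ge\sigma\sqrt{2\nu L}\Big)\le2e^{-L}.$$

*Proof.* Applying Assumption 1 round by round gives $\mathbb E\exp(\lambda\sum_tc_t\epsilon_t)\le\exp(\lambda^2\sigma^2\nu/2)$. Use Markov's inequality with $\lambda=\pm\sqrt{2L/(\sigma^2\nu)}$. ∎

### C.3. An Optimal Design

**Lemma 3 (Kiefer & Wolfowitz, 1960).** *For finitely many vectors $f_a\in\mathbb R^r$, there is a probability vector $\pi$ such that $M(\pi):=\sum_a\pi(a)f_af_a^\top$ is invertible on their span and $f_a^\top M(\pi)^{-1}f_a\le r$ for all $a$.*

*Proof.* Work in the span, whose dimension is some $r'\le r$. The case $r'=0$ is trivial. Otherwise let $\pi$ maximize $\det M(\pi)$. The maximum is positive, as the uniform distribution shows. The derivative at $s=0$ of
$$\log\det\big((1-s)M(\pi)+sf_af_a^\top\big)$$
equals $f_a^\top M(\pi)^{-1}f_a-r'$, and by maximality it is at most zero. ∎
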